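# The Minimum Width of Neural Networks Representing Integer Program Value Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

The value function of an integer program (IP) can be represented by a neural network with non-negative weights, round-down activations and min-pooling. We ask how narrow such a network can be if each layer reads only the layer before it. For IPs with $m$ constraints, we show that the minimum width is exactly $m$ on bounded domains and exactly $m+1$ on the whole domain. Neither number depends on the number of variables, the size of the data, or the Chvátal-Gomory (CG) rank. The main step is a normal form for CG derivations in which each cut uses only the original constraints and the preceding cut. It follows that 1) every infeasible integer system has a cutting-plane refutation in line space three, which is optimal and improves the known bound of five for 0/1 systems, and 2) every finite superadditive sequence of non-negative integers is produced by composing maps of the form $k\mapsto\lfloor\alpha k\rfloor$.

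## 1 Introduction

The value function of an integer program records the optimal objective value for every right-hand side. Blair and Jeroslow [2] showed that it can be built from linear functions by non-negative combinations, minima and rounding down. Anh-Nguyen, Huchette and Schaefer [1] read these operations as the parts of a neural network (NN). Their Block Representation Theorem writes the value function as a minimum of finitely many *CG blocks*. The weights are non-negative and there are no biases, so every network of this kind is monotone and superadditive.

A CG block adds one neuron at a time, but each neuron reads the input and all earlier neurons. If a block with $k$ neurons and $m$ inputs is laid out as an ordinary layered network, up to $m+k$ values must be carried forward, and $k$ is not bounded in terms of $m$. This leads to the question studied here: how many values does a network really have to carry?

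For ReLU networks, minimum width is well understood. Hanin and Sellke [12] proved that width $m+1$ is necessary and sufficient for uniform approximation of continuous functions of $m$ variables, and Park et al. [16] obtained sharp results in other norms and with step activations. Those constructions rely on negative weights and biases, which do not preserve superadditivity.

In our setting each neuron stands for a valid inequality, so width measures the memory of a cutting-plane derivation. The completeness theorems of Chvátal [5] and Schrijver [17] allow a cut to use any earlier cuts. Cook [6] showed that polynomial workspace is enough to prove infeasibility. The closest result we know is due to Galesi, Pudlák and Thapen [10], who showed that an infeasible system in 0/1 variables can be refuted while storing five inequalities. They treat a single right-hand side, and the original constraints may be reloaded at any time. A layered network must use the same weights for all right-hand sides, the variables may be unbounded, and a constraint that has been overwritten is no longer available.

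### 1.1 Summary of Contributions

Table 1 compares our representations with that of [1].

| Architecture | A neuron reads | Domain | What is needed |
|---|---|---|---|
| CG blocks [1] | the input and all earlier neurons | whole | finitely many blocks |
| CG chains (Theorem 2) | the input and the preceding neuron | whole | finitely many chains |
| Layered (Theorems 3, 4) | the preceding layer | bounded | width $m$ |
| Layered (Theorems 3, 4) | the preceding layer | whole | width $m+1$ |

Table 1: Exact representations of the value function of an IP with $m$ constraints.

**Chain Representation Theorem.** Every IP value function is a minimum of finitely many CG blocks in which each neuron reads only the input and the preceding neuron.

Hence a CG derivation never needs to remember more than one cut. The proof holds an inequality whose normal vector is irrational. It rounds in a nearby integral direction and then returns to the original normal, gaining more from the rounding than it loses on the way.

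**Narrow Representation Theorem.** The value function of an IP with $m$ constraints is represented exactly by a layered network of width $m+1$. On a bounded domain, width $m$ suffices and no pooling is needed. Both bounds are optimal for every $m$.

At width $m$ there is no spare neuron, so the first cut must overwrite a constraint. We get around this by storing a constraint and the current cut together in one neuron. We then rotate that constraint until it is nearly parallel to the objective.

Section 2 collects the structural results. Section 3 proves the Chain Representation Theorem and applies it to cutting-plane proofs. Section 4 proves the Narrow Representation Theorem, including the lower bounds.

## 2 Structural Results

### 2.1 Preliminaries

Let $A\in\mathbb Z^{m\times n}$ have rows $A_1,\dots,A_m$ and columns $a^1,\dots,a^n$, and let $c\in\mathbb Z^n$. Rational objectives are handled by rescaling the output. Objectives and multipliers are row vectors. We study

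$$z(\beta):=\max\{cx \mid Ax\le\beta,\ x\in\mathbb Z^n_+\} \tag{1}$$

on the set $\mathcal D$ of all $\beta\in\mathbb Z^m$ for which (1) is feasible. Let $Q:=\{y\in\mathbb R^m_+\mid yA\ge c\}$. If $Q$ is empty, there is an integral ray of positive profit, and $z=+\infty$ on $\mathcal D$. Otherwise $z$ is finite on $\mathcal D$, and we assume this throughout. The LP value $z_{LP}(\beta)$ is then the minimum of $y\beta$ over the vertices $y$ of $Q$. We write $\{s\}:=s-\lfloor s\rfloor$.

**Definition 1. (CG chain).** *A CG chain is a function $f=h_L$ given by $h_0=0$ and*

$$h_t(\beta)=\lfloor\alpha_th_{t-1}(\beta)+u^t\beta\rfloor,\qquad \alpha_t\ge0,\quad u^t\in\mathbb R^m_+,\quad t=1,\dots,L. \tag{2}$$

We may assume that every $\alpha_t$ is positive, since $\alpha_1$ is irrelevant and the neurons before a zero $\alpha_t$ can be deleted.

**Definition 2. (Layered CG network).** *A neuron is a function $\gamma\mapsto\min\{\lfloor w^1\gamma\rfloor,\dots,\lfloor w^s\gamma\rfloor\}$ with non-negative weight vectors $w^1,\dots,w^s$. It is a pooling neuron if $s\ge2$. A layer is a tuple of neurons. A layered CG network is a composition of layers $\mathbb Z^m\to\mathbb Z^{m_1}\to\dots\to\mathbb Z^{m_L}$, and its width is $\max_t m_t$.*

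Copying a coordinate to the next layer costs one neuron. Our constructions use rational weights and $s\le2$. A longer minimum is accumulated, one term per layer, in a single spare neuron. Our lower bounds allow real weights and any $s$.

Every chain and every layered network is non-decreasing and superadditive, and vanishes at $0$. Deleting all round-downs gives its *carrier*, which bounds it from above. Since $z(\beta)=z(\lfloor\beta\rfloor)$ for real $\beta$, an initial layer of $m$ round-downs extends our layered representations to real right-hand sides.

We use four standard facts.

- **Bounded gap** [7, Corollary 2]. There is an integer $\Gamma\ge1$, depending only on $A$ and $c$, with $z_{LP}-z\le\Gamma$ on $\mathcal D$.
- **Strict complementarity** [18]. If $\max\{cx\mid Mx\le b\}$ is finite, there are optimal primal and dual solutions such that every constraint has a positive slack or a positive multiplier.
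- **Kronecker's theorem** [13, Theorem 444]. If the entries of $\theta\in\mathbb R^k$ are linearly independent over $\mathbb Q$, then the points $\lambda\theta$ with $\lambda>0$ are dense modulo $\mathbb Z^k$.
- **Dickson's lemma.** Every subset of $\mathbb Z^k_+$ has finitely many minimal elements.

### 2.2 Cells of the Value Function

**Definition 3. (Cell).** *A cell of $z$ is a set $C=b+\mathbb Z_+v^1+\dots+\mathbb Z_+v^s\subseteq\mathcal D$ for which there are integers $\sigma_1,\dots,\sigma_s$ with*

$$z\Big(b+\sum_j k_jv^j\Big)=z(b)+\sum_j k_j\sigma_j\qquad\forall k\in\mathbb Z^s_+.$$

The next lemma is a weak form of the standard pair decomposition; see Hoşten and Thomas [14].

**Lemma 1.** *The domain $\mathcal D$ is a finite union of cells.*

*Proof.* Let $\mathcal O:=\{(x,s)\in\mathbb Z^{n+m}_+\mid cx=z(Ax+s)\}$. This set is down-closed, because an improvement of part of a solution improves the whole solution. By Dickson's lemma, there is an integer $K$ bounding all entries of the minimal elements of its complement. Membership in $\mathcal O$ is therefore unchanged when entries are truncated at $K$. Hence $\mathcal O$ is the union of the sets $v+\sum_{j:\,v_j=K}\mathbb Z_+e_j$ over $v\in\mathcal O\cap[0,K]^{n+m}$. Their images under $(x,s)\mapsto Ax+s$ are cells, and they cover $\mathcal D$. □

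### 2.3 Rounding Along an Irrational Direction

We first rewrite the IP so that its objective is a strictly positive combination of the constraints.

**Lemma 2.** *There are an integral matrix $G$ of full column rank $d$, a vector $w^\circ>0$ with $w^\circ G$ integral, and a map $g(\beta)$ whose entries are coordinates of $\beta$ or zero, such that*

$$z(\beta)=\max\{w^\circ G\xi\mid G\xi\le g(\beta),\ \xi\in\mathbb Z^d\}\qquad\forall\beta\in\mathcal D.$$

*Proof.* Write $Ax\le\beta$, $-x\le0$ as $\bar Ax\le\bar\beta$. Choose $w^\circ\ge0$ with $w^\circ\bar A=c$ and with maximal support $I$. Apply strict complementarity to $\max\{cx\mid\bar Ax\le0\}$. This gives a vector $r$ with $\bar A_ir=0$ for $i\in I$ and $\bar A_ir<0$ for $i\notin I$. These conditions have rational data, so we may take $r$ integral. Note that $cr=0$.

If $x\in\mathbb Z^n$ satisfies the rows in $I$, then $x+kr$ satisfies all rows for large $k$ and has the same objective value. Thus the other rows can be dropped. Restrict $w^\circ$ to $I$, put $g(\beta):=\bar\beta_I$, and let the columns of $G$ be a basis of the lattice $\bar A_I\mathbb Z^n$. Whenever $G\xi=\bar A_Ix$, we have $w^\circ G\xi=cx$. This proves both the formula and the integrality of $w^\circ G$. □

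Assume $d\ge1$ for the rest of this subsection. The linear map $w\mapsto wG$ is onto $\mathbb R^d$, so it maps open sets to open sets. Fix $w>0$ such that the entries of $\theta:=wG$ are linearly independent over $\mathbb Q$. Every nonempty open set of positive vectors contains such a $w$.

For $\pi\in\mathbb R^d$, let $z_\pi(\beta):=\sup\{\pi\xi\mid G\xi\le g(\beta),\ \xi\in\mathbb Z^d\}$. We call $h:\mathcal D\to\mathbb R$ a *$\pi$-bound* if $h\ge z_\pi$. For example, $wg$ is a $\theta$-bound.

**Definition 4. (Move).** *A move is a triple $(\lambda,\epsilon,u)$ with $\lambda,\epsilon>0$, $0<u<\epsilon w$ and $\pi:=\lambda\theta+uG\in\mathbb Z^d$. It transforms a function $h$ into*

$$Th:=\frac{\lfloor\lambda h+ug\rfloor+(\epsilon w-u)g}{\lambda+\epsilon}. \tag{3}$$

If $h$ is a $\theta$-bound, then $\lfloor\lambda h+ug\rfloor$ is a $\pi$-bound because $\pi$ is integral. Since $\pi+(\epsilon w-u)G=(\lambda+\epsilon)\theta$, the function $Th$ is again a $\theta$-bound. Rearranging (3) gives

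$$(\lambda+\epsilon)(Th-h)=\epsilon(wg-h)-\{\lambda h+ug\}. \tag{4}$$

The first term on the right is the cost of the move, and the second is its gain. We now show that the gain can be kept at least $1/4$ while the cost tends to zero. Diophantine approximation of an irrational normal by integral ones was used earlier to study CG closures of compact convex sets [4, 8].

**Lemma 3.** *Let $b\in\mathcal D$ and $\rho>z_\theta(b)$. For every sufficiently small $\epsilon>0$, there is a move $(\lambda,\epsilon,u)$ with $\{\lambda\rho+ug(b)\}\ge1/4$.*

*Proof.* Write $g=g(b)$ and $U:=\{u\mid0<u<\epsilon w\}$.

**Case 1:** $\rho$ is not a rational combination of the entries of $\theta$. Take $\epsilon$ so small that $|ug|<0.1$ on $U$. Kronecker's theorem for $(\theta,\rho)$ gives $\lambda>0$ with $\lambda\theta\in\mathbb Z^d-UG$ and $0.4<\{\lambda\rho\}<0.6$. This yields the required move.

In the remaining cases $\rho=\theta v$ for some $v\in\mathbb Q^d$. Every move then satisfies

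$$\lambda\rho+ug=\pi v-u(Gv-g). \tag{5}$$

Take $\epsilon$ so small that $|u(Gv-g)|<1/12$ on $U$.

**Case 2:** $v\notin\mathbb Z^d$. Let $q\ge2$ be the least common denominator of the entries of $v$. The products of $v$ with integral vectors take every value in $\frac1q\mathbb Z$ modulo $1$. Hence some $\pi^\circ\in\mathbb Z^d$ has $\{\pi^\circ v\}=\lfloor q/2\rfloor/q\in[1/3,1/2]$. Kronecker's theorem for $\theta/q$ gives $\lambda>0$ and $u\in U$ with $\lambda\theta+uG\in\pi^\circ+q\mathbb Z^d$. Then $\{\pi v\}=\{\pi^\circ v\}$, and (5) has fractional part at least $1/3-1/12=1/4$.

**Case 3:** $v\in\mathbb Z^d$. Since $\theta v>z_\theta(b)$, the point $v$ is infeasible, so $Gv-g$ has a positive entry. Thus $U':=\{u\in U\mid u(Gv-g)>0\}$ is open and nonempty. Kronecker's theorem for $\theta$ gives a move with $u\in U'$. As $\pi v$ is an integer, (5) has fractional part greater than $11/12$. □

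### 2.4 Tilting a Constraint

For integers $q\ge1$ and $p\ge0$, the *$(q,p)$-tilted IP* is obtained from (1) by replacing the row $A_1$ with $qA_1+pc$. We write $\beta_{-1}:=(\beta_2,\dots,\beta_m)$ and

$$\Phi_{q,p}(\beta):=\big(q\beta_1+pz(\beta),\ \beta_{-1}\big).$$

**Lemma 4.** *Let $z'$ be the value function of the $(q,p)$-tilted IP. For every $\beta\in\mathcal D$ and every integer $0\le k<q$, we have $z'(\Phi_{q,p}(\beta)+ke_1)=z(\beta)$.*

*Proof.* An optimal solution of (1) is feasible for the tilted IP. Conversely, suppose $x$ is feasible for the tilted IP and $cx>z(\beta)$. Then $qA_1x\le q\beta_1+k<q(\beta_1+1)$, so $A_1x\le\beta_1$. Thus $x$ is feasible for (1), a contradiction. □

Dual bounds can still be read off after tilting. For $y\in Q$, define the non-negative linear form

$$\ell_y(\gamma):=\frac{y_1\gamma_1+q\sum_{i\ge2}y_i\gamma_i}{q+py_1}.$$

For every real $\varphi$,

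$$\ell_y(q\beta_1+p\varphi,\ \beta_{-1})=\frac{q\,(y\beta)+py_1\,\varphi}{q+py_1}, \tag{6}$$

which is a convex combination of $y\beta$ and $\varphi$.

## 3 Chain Representation Theorem of the IP Value Function

We begin with finitely many right-hand sides, all served by the same chain.

**Theorem 1.** *For every finite $\mathcal B\subseteq\mathcal D$, there is a CG chain $f$ with rational weights such that $f\ge z$ on $\mathcal D$ and $f=z$ on $\mathcal B$.*

*Proof.* We use the form given by Lemma 2. If $d=0$, then $z=0$ and we take $f=0$. Otherwise, choose $\delta\in(0,1)$ with $\delta(w^\circ g(b)-z(b))<1/2$ for all $b\in\mathcal B$. Choose the vector $w$ of Section 2.3 so that $(1-\delta)w^\circ<w<w^\circ$.

**Step 1: Approaching $z_\theta$.** Consider all functions obtained from $wg$ by finitely many moves, and let $\mathcal R\subseteq\mathbb R^{\mathcal B}$ be the set of their restrictions to $\mathcal B$. Every $\rho\in\mathcal R$ satisfies $\rho_b\ge z_\theta(b)$. Hence $\sum_b\rho_b$ attains a minimum over the closure of $\mathcal R$, say at $\rho^*$.

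Suppose $\rho^*_{b_0}>z_\theta(b_0)$ for some $b_0\in\mathcal B$. Apply Lemma 3 at $b_0$, with $\epsilon$ so small that $\epsilon\sum_b(wg(b)-\rho^*_b)<1/4$. The resulting map $T$ acts coordinatewise on $\mathbb R^{\mathcal B}$. Summing (4) over $\mathcal B$ gives

$$\sum_b(T\rho^*)_b<\sum_b\rho^*_b.$$

The round-down function is upper semicontinuous. Therefore $\sum_b(T\rho)_b<\sum_b\rho^*_b$ for every $\rho\in\mathcal R$ close enough to $\rho^*$. Since $T\rho\in\mathcal R$, this contradicts minimality.

Thus $\rho^*=z_\theta$ on $\mathcal B$. In particular, finitely many moves produce a $\theta$-bound $h$ with $h<z_\theta+1/2$ on $\mathcal B$.

**Step 2: Returning to the objective.** Put $f:=\lfloor h+(w^\circ-w)g\rfloor$. The vector $\theta+(w^\circ-w)G=w^\circ G$ is integral, so $f\ge z$ on $\mathcal D$. Let $b\in\mathcal B$, let $\xi$ be feasible for $b$, and write $g=g(b)$ and $s:=g-G\xi\ge0$. Then

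$$
\begin{aligned}
\theta\xi+(w^\circ-w)g&=w^\circ g-ws\\
&\le w^\circ g-(1-\delta)w^\circ s\\
&=\delta w^\circ g+(1-\delta)w^\circ G\xi\ \le\ z(b)+\tfrac12.
\end{aligned}
$$

Taking the supremum over $\xi$ and using Step 1 gives $h(b)+(w^\circ-w)g<z(b)+1$. Hence $f(b)=z(b)$.

**Step 3: Rational weights.** By (3), each round-down in $f$ is applied to a non-negative combination of $g$ and the preceding round-down. So $f$ is a chain $h_t=\lfloor\alpha_th_{t-1}+u^tg\rfloor$ with real weights. Its normals, given by $\pi^0:=0$ and $\pi^t:=\alpha_t\pi^{t-1}+u^tG$, are the integral vectors of the successive moves, followed by $\pi^L=w^\circ G$.

For each $t$, the pair $(\alpha_t,u^t)$ solves the system

$$(\alpha,u)\ge0,\qquad\alpha\pi^{t-1}+uG=\pi^t,\qquad h_t(b)\le\alpha h_{t-1}(b)+ug(b)<h_t(b)+1\quad\forall b\in\mathcal B.$$

This is a finite linear system with integral data, so it also has a rational solution. Substitute such a solution for every $t$. By induction, the new $t$-th neuron is a $\pi^t$-bound and has the same values on $\mathcal B$ as the old one. □

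We pass to the whole domain by way of group relaxations [11, 14]. Williams [19] earlier constructed min-free value functions for IPs over a cone, with no restriction to chains.

**Theorem 2.** *For every cell $C$ of $z$, there is a CG chain $f$ with rational weights such that $f\ge z$ on $\mathcal D$ and $f=z$ on $C$. Consequently, $z$ is the minimum of finitely many CG chains on $\mathcal D$.*

*Proof.* Let $b$, $v^j$ and $\sigma_j$ be as in Definition 3. Add to (1) the columns $-v^j$ with profits $-\sigma_j$. The new value function $\hat z$ satisfies

$$\hat z(b)=\sup_{k\in\mathbb Z^s_+}\Big(z\big(b+\textstyle\sum_jk_jv^j\big)-\sum_jk_j\sigma_j\Big)=z(b).$$

It is therefore finite on its domain. Theorem 1 gives a chain $f\ge\hat z$ with $f(b)=z(b)$. In particular, $f\ge z$ on $\mathcal D$ and $f(-v^j)\ge-\sigma_j$. For $\beta=b+\sum_jk_jv^j\in C$, superadditivity gives

$$z(b)=f(b)\ge f(\beta)-\sum_jk_j\sigma_j.$$

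Hence $f(\beta)\le z(\beta)$. The last claim follows from Lemma 1. □

### 3.1 Cutting-Plane Proofs with One Cut

A cutting-plane refutation keeps a set of integral inequalities in memory. At each step it loads an original inequality, erases an inequality, adds a non-negative integral combination of two stored inequalities, or adds the result of dividing a stored inequality by a common divisor of its coefficients and rounding. Its *line space* is the largest number of inequalities stored at once [9, 10].

**Corollary 1.** *Let $Ax\le b$ be a system with integral data and variables $x\in\mathbb Z^n$.*

*(i) Suppose the system is feasible and $cx\le c_0$ is valid for its integral solutions, with $c$ integral. Then there is a sequence of CG cuts, each derived from $Ax\le b$ and the preceding cut only, that ends with $cx\le c_0'$ for some $c_0'\le c_0$.*

*(ii) If the system is infeasible, there is such a sequence ending with $0\le-1$. In particular, the system has a refutation in line space three. Line space two does not suffice in general.*

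*Proof.* For (i), consider the IP with columns $\pm a^j$ and profits $\pm c_j$. For (ii), take $c=0$ and add one more column $-\mathbf 1$ with profit $-1$. Then $b\in\mathcal D$, with $z(b)\le c_0$ in case (i) and $z(b)\le-1$ in case (ii). Let (2) be the chain from Theorem 1 for $\mathcal B=\{b\}$, with all $\alpha_t>0$.

Fix $j$ and put $\Delta_t:=h_t(a^j)+h_t(-a^j)$. Then $\Delta_0=0$ and $\Delta_t\le\alpha_t\Delta_{t-1}$, with equality only if neuron $t$ rounds at neither $a^j$ nor $-a^j$. On the other hand, $h_L(\pm a^j)\ge\pm c_j$, so $\Delta_L\ge0$. Equality therefore holds at every step. This gives $h_t(a^j)=\alpha_th_{t-1}(a^j)+u^ta^j$ and $h_L(a^j)=c_j$.

Consequently, $\sum_jh_t(a^j)x_j\le h_t(b)$ is the CG cut with multiplier $\alpha_t$ on the preceding cut and multipliers $u^t$ on $Ax\le b$. The last cut is $cx\le z(b)$. In case (ii), dividing it by $|z(b)|$ gives $0\le-1$.

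To carry out one step in line space three, clear denominators and add the original inequalities to a running sum one at a time. Erase both premises after each addition, and divide at the end. In line space two, no new inequality can be inferred from two distinct premises. Hence the system $x\le0$, $-x\le-1$ cannot be refuted. □

Including the bounds $0\le x\le1$ among the original inequalities gives the setting of [10].

## 4 Narrow Representation Theorem of the IP Value Function

Theorem 2 already gives a layered network of width $m+2$. It uses $m$ neurons to copy the input, one to evaluate the current chain, and one to hold the running minimum. We now obtain the optimal widths.

**Theorem 3.** *Let $z$ be the value function of an IP with $m$ constraints.*

*(i) For every finite $\mathcal B\subseteq\mathcal D$, there is a layered CG network $f$ of width at most $m$, without pooling, such that $f=z$ on $\mathcal B$ and $f\ge z$ on $\mathcal D$.*

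*(ii) There is a layered CG network of width at most $m+1$ that equals $z$ on $\mathcal D$.*

The proof has two stages. We first compute $N\beta_1+z(\beta)$ for some $N$. We then increase the weight of $z(\beta)$ relative to $\beta_1$ until $z(\beta)$ can be read off. The second stage is needed because non-negative weights cannot subtract $N\beta_1$.

Adding a large multiple of a valid inequality to a cut is the classical way to lift cuts from a face [5, 17]. Large coefficients are also what make constant space possible in [10]. Here the multiple $N\beta_1$ supplies all later uses of the overwritten constraint.

### 4.1 Storing the Value in a Constraint

**Lemma 5.** *For every finite $\mathcal B\subseteq\mathcal D$, there are an integer $N\ge1$ and a layered CG network of width $m$, without pooling, that equals $\Phi_{N,1}$ on $\mathcal B$.*

*Proof.* Let (2) be the chain from Theorem 1, with all $\alpha_t>0$. Every layer copies $b_{-1}$. The first coordinate will hold $N_tb_1+h_t(b)$ for $t=0,\dots,L$ in turn, where the $N_t$ are positive integers. For $t=0$ we simply multiply $b_1$ by $N_0$.

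Fix $t\ge1$, write $\alpha=\alpha_t$ and $u=u^t$, and let $\beta\mapsto\mu\beta$ be the carrier of $h_{t-1}$. Then $\mu\ge0$ and $\mu b\ge h_{t-1}(b)$. The round-down function is right-continuous and $\mathcal B$ is finite. So there is $\eta_t\in(0,\alpha)$ with

$$h_t(b)=\big\lfloor(\alpha-\eta)h_{t-1}(b)+(u+\eta\mu)b\big\rfloor\qquad\forall b\in\mathcal B,\ \eta\in[0,\eta_t]. \tag{7}$$

Suppose $N_{t-1}\ge1/\eta_t$. As $\eta$ ranges over $[0,\eta_t]$, the number

$$N_t:=(\alpha-\eta)N_{t-1}-u_1-\eta\mu_1$$

ranges over an interval of length at least one. Choose $\eta$ so that $N_t$ is an integer; this $\eta$ is rational. Since $N_tb_1$ is an integer, (7) gives

$$\Big\lfloor(\alpha-\eta)\big(N_{t-1}b_1+h_{t-1}(b)\big)+\sum_{i\ge2}(u_i+\eta\mu_i)b_i\Big\rfloor=N_tb_1+h_t(b).$$

The left-hand side is a neuron applied to the preceding layer.

The numbers $\eta_t$ do not depend on $N_0$, and $N_t\ge(\alpha-\eta_t)N_{t-1}-u_1-\eta_t\mu_1$ tends to infinity with $N_{t-1}$. Hence, for large $N_0$, all $L$ steps are possible and $N_L\ge1$. □

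On the whole domain we need several chains. The spare neuron evaluates them, and the running minimum is stored inside the first constraint.

**Lemma 6.** *There are an integer $N\ge1$ and a layered CG network of width $m+1$ that equals $\Phi_{N,1}$ on $\mathcal D$.*

*Proof.* Cover $\mathcal D$ by $R$ cells, and let $\Gamma$ be the gap bound of Section 2.1. The first $m$ neurons will hold

$$\gamma=\big(N\beta_1+\varphi(\beta),\ \beta_{-1}\big),$$

where $N>\Gamma$ and $\varphi$ is an integer-valued function with $z\le\varphi\le z+\Gamma$ on $\mathcal D$. Initially $N=(R+1)\Gamma+1$ and $\varphi=\lfloor z_{LP}\rfloor$, which the spare neuron computes as a minimum over the vertices of $Q$.

Suppose $\varphi\le z+k$ on a cell $C$, where $1\le k\le\Gamma$. We describe a stage that replaces $N$ by $N-1$ and $\varphi$ by a function $\varphi'$ satisfying

$$z\le\varphi'\le\varphi\ \text{ on }\mathcal D,\qquad\varphi'\le z+k-1\ \text{ on }C. \tag{8}$$

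Let $z'$ be the value function of the $(N,1)$-tilted IP. By Lemma 4, $z'(\gamma)=z(\beta)$ for all $\beta\in\mathcal D$. The same lemma shows that $\Phi_{N,1}(C)+ke_1$ is a cell of $z'$, with generators $(Nv^j_1+\sigma_j,\ v^j_{-1})$ and the same numbers $\sigma_j$. Let $f$ be the chain that Theorem 2 provides for this cell. Then $f(\gamma)\ge z(\beta)$ on $\mathcal D$. For $\beta\in C$, monotonicity gives

$$f(\gamma)\le f(\Phi_{N,1}(\beta)+ke_1)=z(\beta).$$

While copying $\gamma$, use the spare neuron to compute $f(\gamma)$ and then

$$\psi:=\min\Big\{f(\gamma),\ \min_y\lfloor\ell_y(\gamma)\rfloor\Big\},$$

where $y$ ranges over the vertices of $Q$ and $\ell_y$ is taken with $(q,p)=(N,1)$. By (6), every $\ell_y(\gamma)$ is at least $z(\beta)$, and an optimal vertex gives $\ell_y(\gamma)\le z(\beta)+\Gamma$. Thus $z\le\psi\le z+\Gamma$ on $\mathcal D$, and $\psi=z$ on $C$.

Now overwrite the first neuron with

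$$\Big\lfloor\frac{(N-1)\gamma_1+\psi}{N}\Big\rfloor=(N-1)\beta_1+\varphi',\qquad\varphi':=\varphi+\Big\lfloor\frac{\psi-\varphi}{N}\Big\rfloor.$$

Since $|\psi-\varphi|\le\Gamma<N$, we have $\varphi'=\varphi-1$ where $\psi<\varphi$, and $\varphi'=\varphi$ elsewhere. This proves (8).

Run the stages $k=\Gamma,\dots,1$ for each cell in turn. After $R\Gamma$ stages, $N=\Gamma+1$ and $\varphi=z$ on $\mathcal D$. □

### 4.2 Extracting the Value

**Proposition 1.** *There are pairs $(q,p)$ with $p/q$ arbitrarily large such that $\Phi_{q,p}$ is computed on $\mathcal D$ by a layered CG network of width $m+1$. On any finite $\mathcal B\subseteq\mathcal D$, the same holds with width $m$ and no pooling.*

*Proof.* We treat both settings together. On $\mathcal D$, let $Y$ be the vertex set of $Q$. On $\mathcal B$, let $Y$ consist of one vertex. In either case there is $\Gamma\ge1$ such that $\min_{y\in Y}y\beta-z(\beta)\le\Gamma$ on the domain in question.

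Let $S$ be the set of ratios $p/q$ for which $\Phi_{q,p}$ is computed by a network of the stated kind. It contains $0$, since $\Phi_{1,0}$ is the identity.

The set $S$ has no largest element. Indeed, given a network for $\Phi_{q,p}$, apply Lemma 6 to the $(q,p)$-tilted IP, or Lemma 5 to that IP and the set $\Phi_{q,p}(\mathcal B)$. By Lemma 4, the composed network has first output $N(q\beta_1+pz(\beta))+z(\beta)$. Hence $(Np+1)/(Nq)\in S$.

Suppose $\tau:=\sup S$ is finite. There are integers $q'\ge1$ and $p'$ with $0\le p'-q'\tau<1/\Gamma$. This is immediate for rational $\tau$, and for irrational $\tau$ it follows from the density of its multiples modulo $1$. Choose $p/q\in S$ so close to $\tau$ that

$$\kappa:=p'-q'p/q\in[0,1/\Gamma).$$

For $\gamma=\Phi_{q,p}(\beta)$ and $y\in Y$, we have

$$\frac{q'}{q}\gamma_1+\kappa\ell_y(\gamma)=q'\beta_1+p'z(\beta)+\kappa\big(\ell_y(\gamma)-z(\beta)\big).$$

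By (6), the last term is non-negative for every $y\in Y$ and smaller than $1$ for at least one. Therefore

$$\min_{y\in Y}\Big\lfloor\frac{q'}{q}\gamma_1+\kappa\ell_y(\gamma)\Big\rfloor=q'\beta_1+p'z(\beta).$$

On $\mathcal B$ this is a single neuron without pooling. On $\mathcal D$ it is accumulated in the spare neuron. Thus $p'/q'\in S$. Since $p'/q'\ge\tau$, it is a largest element of $S$, a contradiction. □

*Proof of Theorem 3.* (i) Enlarge $\mathcal B$ to contain $a^1,\dots,a^n$. Any network $f$ that is exact on $\mathcal B$ then satisfies $f(\beta)\ge\sum_jf(a^j)x_j\ge cx$ for every $x$ feasible in (1). So $f\ge z$ on $\mathcal D$, and it suffices to obtain exactness on $\mathcal B$.

If $Q=\{0\}$, the proof of Lemma 2 gives $g=0$, so $z=0$ and there is nothing to prove. Otherwise, reorder the rows so that some rational $y\in Q$ has $y_1>0$. By (6),

$$\ell_y(\Phi_{q,p}(b))=z(b)+\frac{yb-z(b)}{1+y_1p/q}.$$

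For large $p/q$, the last term lies in $[0,1)$ for every $b\in\mathcal B$. Append the neuron $\lfloor\ell_y\rfloor$ to the network of Proposition 1.

(ii) Apply Proposition 1 to the first row, then to the second row of the tilted IP, and so on. By Lemma 4, the optimal value remains $z(\beta)$ throughout. We obtain a network of width $m+1$ with outputs

$$\gamma_i=q_i\beta_i+p_iz(\beta),\qquad p_i/q_i\ge\|A_i\|_1,\qquad i=1,\dots,m.$$

Consider the IP with rows $q_iA_i+p_ic$ and right-hand side $\gamma$. Its optimal value is $z(\beta)$. We claim that its LP value is smaller than $z(\beta)+1$.

Otherwise, some real feasible $x\ge0$ has $cx\ge z(\beta)+1$. Then $A_ix\le\beta_i-p_i/q_i$ for every $i$. Round $x_j$ up when $c_j>0$ and down otherwise. This does not decrease $cx$, and it increases $A_ix$ by at most $\|A_i\|_1$. The result is feasible for (1) and has value at least $z(\beta)+1$, a contradiction.

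Hence $z(\beta)=\min_y\lfloor y\gamma\rfloor$, where $y$ ranges over the dual vertices of the final tilted IP. The spare neuron computes this minimum. □

For $m=1$, part (i) is a statement about compositions of the dilated floor functions $k\mapsto\lfloor\alpha k\rfloor$, whose commutation properties are studied in [15].

**Corollary 2.** *Non-negative integers $s_1,\dots,s_K$ satisfy $s_i+s_j\le s_{i+j}$ for all $i+j\le K$ if and only if there are non-negative rationals $\alpha_1,\dots,\alpha_L$ with*

$$s_k=\lfloor\alpha_L\lfloor\cdots\lfloor\alpha_2\lfloor\alpha_1k\rfloor\rfloor\cdots\rfloor\rfloor,\qquad k=1,\dots,K.$$

*Proof.* Such compositions are superadditive. Conversely, the knapsack with weights $1,\dots,K$ and profits $s_1,\dots,s_K$ has $z(k)=s_k$ for $k\le K$. Apply Theorem 3(i). □

**Example 1.** Let $z(\beta)=\max\{2x_1+3x_2\mid2x_1+3x_2\le\beta,\ x\in\mathbb Z^2_+\}$. Then $z(1)=0$, and $z(\beta)=\beta$ for all other $\beta\in\mathbb Z_+$. The width-one network $\lfloor\frac37\lfloor\frac52\beta\rfloor\rfloor$ is exact for $0\le\beta\le13$ and fails at $14$. The width-two network $\min\{\beta,3\lfloor\beta/2\rfloor\}$ is exact on all of $\mathbb Z_+$.

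### 4.3 Lower Bounds on the Width

Take $m$ independent copies of Example 1. Then $\mathcal D=\mathbb Z^m_+$ and

$$z(\beta)=\mathbf 1^T\beta-\#\{i\mid\beta_i=1\}. \tag{9}$$

**Theorem 4.** *Let $z$ be given by (9), and allow real weights and arbitrary pooling neurons.*

*(i) A layered CG network that equals $z$ at $\mathbf 1,2e_1,\dots,2e_m$ has width at least $m$.*

*(ii) A layered CG network that equals $z$ on $\mathcal D$ has width at least $m+1$.*

*Proof.* (i) Each neuron of the first layer has the form $\lfloor\omega\rfloor$ with $\omega$ concave and non-decreasing. We have $z(2e_i)>z(\mathbf 1)$, and the later layers are non-decreasing. So for each $i$, some neuron of the first layer has $\omega(2e_i)>\omega(\mathbf 1)$. One neuron cannot serve two indices $i\ne j$, because

$$\omega(\mathbf 1)\ge\omega(e_i+e_j)\ge\tfrac12\big(\omega(2e_i)+\omega(2e_j)\big).$$

(ii) Suppose the width is at most $m$. Let $F^t(\beta)$ be the output of layer $t$, so that $F^0(\beta)=\beta$ and $F^L=z$ on $\mathcal D$. We show that every layer is linear on $\mathcal D$, which contradicts (9).

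The carrier of the network is positively homogeneous and differs from $F^L$ by a bounded amount. It therefore equals $\mathbf 1^T\beta$ on $\mathcal D$. Evaluate the carrier at $\mathbf 1$, and in each neuron select a weight vector that attains the minimum. This gives non-negative matrices $W_1,\dots,W_L$. Put

$$M^t:=W_t\cdots W_1,\qquad y^t:=W_L\cdots W_{t+1},$$

with empty products equal to the identity. The linear form $M^L$ dominates the carrier and agrees with it at $\mathbf 1$. Thus $M^Le_i\ge1$ for all $i$ and $M^L\mathbf 1=m$, so $y^tM^t=M^L=\mathbf 1^T$. Since $F^t\le W_tF^{t-1}$, we obtain

$$F^t(\beta)\le M^t\beta\qquad\text{and}\qquad z(\beta)\le y^tF^t(\beta)\le\mathbf 1^T\beta\qquad\forall\beta\in\mathcal D. \tag{10}$$

Call neuron $j$ of layer $t$ *active* if $y^t_j>0$. At $\beta=2e_i$ and $\beta=3e_i$ we have $z(\beta)=\mathbf 1^T\beta$. By (10), every active neuron satisfies $F^t_j(\beta)=M^t_j\beta$ at these points. So $2M^t_{ji}$ and $3M^t_{ji}$ are integers, and the row $M^t_j$ is integral.

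We prove by induction that $F^t(\beta)=M^t\beta$ on $\mathcal D$. This holds for $t=0$. If it holds for $t-1$, then each $F^t_j$ equals $\lfloor\omega_j\rfloor$ on $\mathcal D$, where $\omega_j$ is a minimum of linear forms in $\beta$. Define rational rows $\nu_j$ by

$$\nu_{ji}:=\max\{F^t_j(2e_i)/2,\ F^t_j(3e_i)/3\}.$$

Then $\nu_{ji}\le\omega_j(e_i)$. Since $\omega_j$ is superadditive,

$$F^t_j(\beta)\ge\lfloor\nu_j\beta\rfloor\qquad\forall\beta\in\mathcal D. \tag{11}$$

For active $j$, the row $\nu_j=M^t_j$ is integral. Hence (10) and (11) give $F^t_j(\beta)=M^t_j\beta$ on $\mathcal D$. It remains to show that every neuron of layer $t$ is active.

Suppose neuron $j_0$ is not. The layer has at most $m-1$ other neurons. So there is a nonzero $r\in\mathbb Z^m$ with $\nu_jr=0$ for $j\ne j_0$, and after a change of sign, $\nu_{j_0}r\le0$. Now $\mathbf 1^Tr=y^tM^tr=0$, so $r$ has a positive entry, say $r_1$.

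Choose $\beta$ with $\beta_1=1$ and with the other entries so large that $\beta_i\ge2$ and $\beta_i+r_i\ge2$ for $i\ge2$. All entries of $\beta+r$ are at least $2$, so we can write $\beta_i+r_i=2k_i+3l_i$ with $k_i,l_i\in\mathbb Z_+$. For every neuron $j$,

$$\sum_i\big(k_iF^t_j(2e_i)+l_iF^t_j(3e_i)\big)\le\nu_j(\beta+r)\le\nu_j\beta.$$

The left-hand side is an integer, so by (11) it is at most $F^t_j(\beta)$. The remaining layers form a non-decreasing superadditive map. Applying it gives

$$z(\beta)\ge\sum_i\big(k_iz(2e_i)+l_iz(3e_i)\big)=\mathbf 1^T(\beta+r)=\mathbf 1^T\beta.$$

This contradicts (9), because $\beta_1=1$. The induction is complete. □

## 5 Conclusion and Future Research

We have determined the width that layered networks of CG operations need in order to represent all IP value functions with $m$ constraints. It is $m$ on bounded domains and $m+1$ on the whole domain. The dense connections inside a CG block can all be removed, apart from those to the input and to the preceding neuron.

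Our proofs use limiting arguments and give no explicit bound on the depth. Some increase in length is unavoidable for chains. The refutations in Corollary 1 are tree-like, and tree-like cutting-plane proofs can be exponentially longer than general ones [3]. It remains open how large the depth must be at the minimum width, and how quickly it falls as the width grows.

## References

[1] T. Anh-Nguyen, J. Huchette, and A. J. Schaefer. Representing integer program value functions with neural networks. Preprint, October 2024.

[2] C. E. Blair and R. G. Jeroslow. The value function of an integer program. *Mathematical Programming*, 23:237–273, 1982.

[3] M. L. Bonet, J. L. Esteban, N. Galesi, and J. Johannsen. On the relative complexity of resolution refinements and cutting planes proof systems. *SIAM Journal on Computing*, 30(5):1462–1484, 2000.

[4] G. Braun and S. Pokutta. A short proof for the polyhedrality of the Chvátal-Gomory closure of a compact convex set. *Operations Research Letters*, 42(5):307–310, 2014.

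[5] V. Chvátal. Edmonds polytopes and a hierarchy of combinatorial problems. *Discrete Mathematics*, 4(4):305–337, 1973.

[6] W. Cook. Cutting-plane proofs in polynomial space. *Mathematical Programming*, 47:11–18, 1990.

[7] W. Cook, A. M. H. Gerards, A. Schrijver, and É. Tardos. Sensitivity theorems in integer linear programming. *Mathematical Programming*, 34:251–264, 1986.

[8] D. Dadush, S. S. Dey, and J. P. Vielma. On the Chvátal-Gomory closure of a compact convex set. *Mathematical Programming*, 145:327–348, 2014.

[9] S. F. de Rezende, O. Meir, J. Nordström, T. Pitassi, R. Robere, and M. Vinyals. Lifting with simple gadgets and applications to circuit and proof complexity. *arXiv:2001.02144*, 2020.

[10] N. Galesi, P. Pudlák, and N. Thapen. The space complexity of cutting planes refutations. In *30th Conference on Computational Complexity*, pages 433–447, 2015.

[11] R. E. Gomory. On the relation between integer and noninteger solutions to linear programs. *Proceedings of the National Academy of Sciences*, 53(2):260–265, 1965.

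[12] B. Hanin and M. Sellke. Approximating continuous functions by ReLU nets of minimal width. *arXiv:1710.11278*, 2017.

[13] G. H. Hardy and E. M. Wright. *An Introduction to the Theory of Numbers*. Oxford University Press, fifth edition, 1979.

[14] S. Hoşten and R. R. Thomas. Gomory integer programs. *Mathematical Programming*, 96:271–292, 2003.

[15] J. C. Lagarias and D. H. Richman. Dilated floor functions having nonnegative commutator I. Positive and mixed sign dilations. *arXiv:1806.00579*, 2018.

[16] S. Park, C. Yun, J. Lee, and J. Shin. Minimum width for universal approximation. In *International Conference on Learning Representations*, 2021.

[17] A. Schrijver. On cutting planes. *Annals of Discrete Mathematics*, 9:291–296, 1980.

[18] A. Schrijver. *Theory of Linear and Integer Programming*. Wiley, 1986.

[19] H. P. Williams. Constructing the value function for an integer linear programme over a cone. *Computational Optimization and Applications*, 6:15–26, 1996.
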